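# The Optimal Communication Time of Learning from Class-Imbalanced Data on a General Tree Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regularized loss minimization on a tree with arbitrary link delays, where the workers differ both in how much data they hold and in their class proportions. From the delays and the class counts we form a matrix game between workers and classes. Let $V$ be its value, $\Delta$ the diameter and $\kappa$ the condition number. We prove that the optimal communication time is $\Delta+\sqrt{\kappa V}$ up to subpolynomial factors. This holds for all class counts if the number of classes is bounded, and for any number of classes if each worker has at least logarithmically many points of all but a few of them. The upper bound is attained by a dual coordinate ascent whose coordinator moves at random. The lower bound holds for all randomized algorithms with local gradient and proximal oracles, and rests on a hard instance built from secret sharing.

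## 1. Introduction

Training data are often collected at many sites and have to stay there. The sites rarely look alike. One records far more than another, and a label that is common in one region may be scarce in the next. When the sites communicate over slow links, we need to know how much this imbalance costs and how to compensate for it.

Cho, Lai and Xu [1] raised these questions for dual coordinate ascent on a tree. They considered unequal dataset sizes, proposed weights and local iteration counts proportional to those sizes, and bounded the convergence rate of that method. This leaves open what the best method can achieve. It also leaves open the case of biased acquisition, which they name as a source of imbalance.

Sharp results elsewhere in the literature treat the local data as arbitrary, as identically distributed, or as similar according to one parameter. To our knowledge, no matching bounds were known for a given pattern of unequal class proportions, even on a star. We give such bounds on every tree (Theorems 4.4 and 5.1). Two features of the answer are specific to class imbalance.

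First, the best choice of coordinator is in general random. Every worker may be short of some class. Drawing the coordinator from the optimal strategy of a game, and damping the dual updates of the classes that it reaches poorly, can improve the rate by a polynomial factor. On a symmetric star, the rate is governed by the harmonic mean of a worker's class counts rather than by their minimum.

Second, a matching lower bound has to obstruct all coordinators at once. We split each link of the classical chain-shaped hard function into shares held by different classes, and use tensor powers to make an incomplete set of shares useless.

**Notations:** Norms are Euclidean, or Frobenius for matrices. The conjugate of $f$ is $f^*$, a superscript $\star$ marks an optimum, and $\mathrm{gap}_\Phi(x)=\Phi(x)-\min\Phi$. The orthogonal projection onto a subspace $E$ is $\Pi_E$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are universal.

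## 2. Problem Formulation

We consider

$$\min_{w\in\mathbb R^d}\ P(w)=\frac\lambda2\|w\|^2+\frac1m\sum_{i=1}^m f_i(w),\tag{1}$$

where each $f_i$ is convex and 1-smooth and $\kappa=1/\lambda\ge2$. After rescaling, this includes the smooth losses $\ell_i(w^Tx_i)$ of [1]. For $\varepsilon\in(0,1)$, a point $w$ is *$\varepsilon$-accurate* if $\mathrm{gap}_P(w)\le\varepsilon\,\mathrm{gap}_P(0)$. The dual objective is

$$D(\alpha)=-\frac\lambda2\|w(\alpha)\|^2-\frac1m\sum_i f_i^*(\alpha_i),\qquad w(\alpha)=-\frac1{\lambda m}\sum_i\alpha_i .$$

Since each $f_i^*$ is 1-strongly convex,

$$P^\star-D(\alpha)\ge\frac1{2m}\sum_i\|\alpha_i-\alpha_i^\star\|^2+\frac\lambda2\|w(\alpha)-w^\star\|^2.\tag{2}$$

The points belong to $q$ known classes, such as labels or sensor types. Class $y$ has $m_y\ge1$ points, and $p_y=m_y/m$. There are $K\ge2$ workers, each with at least one point.

**Assumption 2.1 (Imbalanced placement).** The losses and the table of counts $(m_{ky})$ are arbitrary. Independently for each class $y$, its points are dealt uniformly at random so that worker $k$ receives $m_{ky}$ of them.

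This covers the usual label-skew model, in which the points of each class are drawn independently from one distribution.

**Network and algorithms.** The workers occupy distinct nodes of a tree with positive integer link delays. Distances are sums of delays, and $\Delta$ is the largest distance between workers. Our proofs also apply to any connected graph, using shortest-path trees.

Only the holder of point $i$ can access $f_i$. An oracle call takes $v\in\mathbb R^d$ and $\theta\ge0$, and returns $u=\mathrm{prox}_{\theta f_i}(v)$, $f_i(u)$ and $\nabla f_i(u)$. Gradient evaluations and dual coordinate steps are special cases. Algorithms know the network and the table, and share random coins. A designated worker gives the output at time $T$. We measure communication time, so local computation is not charged.

**The game.** Let $\rho_y(c,s)$ be the distance from worker $c$ to its $s$-th nearest point of class $y$. It depends only on the network and the table. Define

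$$G_{cy}=p_y\max_{1\le s\le m_y}\frac{\rho_y(c,s)^2}{s},\qquad V=\min_\pi\max_y\sum_c\pi_cG_{cy}=\max_z\min_c\sum_yz_yG_{cy}.\tag{3}$$

Here $\pi$ and $z$ range over distributions on workers and on classes, and the equality is the minimax theorem. From now on $\pi$ and $z$ denote optimal strategies. Every row of $G$ is nonzero, so $V>0$.

Finally, let $\chi\ge1$ be the least number such that

$$\sum_y\chi^{-(1+m_{ky})}\le1\quad\text{for every worker }k.\tag{4}$$

Always $\chi\le q$. If each worker has at most $a$ classes with fewer than $\log_2q$ points, then $\chi\le a+2$.

## 3. Review of Bounds for Balanced and Imbalanced Data

Distributed dual coordinate ascent was analyzed on a star in [3], accelerated in [4], and extended to trees in [2]. For arbitrary local functions, the optimal communication time is of order $\Delta\sqrt\kappa\log(1/\varepsilon)$ [5, 6].

Similar local objectives allow faster methods [7, 8]. If the local Hessians differ by at most $\beta$, then $\beta/\lambda$ replaces $\kappa$, also on general networks [9]. Randomly sampled workers have been used as local solvers under such conditions [10]. With skewed class proportions, however, $\beta$ can be of constant order no matter how much data there is.

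For a random partition into equal parts of size $n$ on a star, Lee et al. [11] obtain $\tilde O(1+\sqrt{\kappa/n})$ rounds using additional random storage. They also prove a nearly matching lower bound for a class of first-order methods. Theirs is the closest earlier result, and its rate is the balanced one-class case of ours. Network-dependent optimal times are known for stochastic gradient oracles, with either identical or arbitrary local distributions [12, 13].

Our inner solver combines known tools: the correction step of [7], a stability argument as in [14], Catalyst [15], and the sample-reuse principle of Jin et al. [16]. We apply that principle recursively, using randomly shifted rounding in the manner of [17]. Our lower bound takes flat regions and random rotations from [18], and the idea of linear secret sharing from work such as [19].

## 4. Dual Coordinate Ascent with a Moving Coordinator

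Following [1], we ask two questions. (Q1) What does a given imbalance cost? (Q2) Which algorithm pays no more than that? This section treats (Q2), and Sections 5 and 6 treat (Q1). Put

$$\eta=\varepsilon/(400\kappa^2),\qquad S=\lceil5\ln(1/\eta)\rceil .$$

**Algorithm 1.** Set $\alpha_i=\nabla f_i(0)$. Repeat the following $S$ times, and output $w(\alpha)$.

1. Draw a coordinator $c\sim\pi$, and set $\theta_y=G_{cy}/V$.
2. For a point $i$ of class $y$, let $g_i$ be the conjugate of $f_i^*+\frac{\theta_y}2\|\cdot-\alpha_i\|^2$. Let $P_c=\frac\lambda2\|\cdot\|^2+\frac1m\sum_ig_i$.
3. Worker $c$ finds and broadcasts a point $w$ with $\mathrm{gap}_{P_c}(w)\le\eta\,\mathrm{gap}_{P_c}(0)$.
4. Each worker sets $\alpha_i\leftarrow\nabla g_i(w)$ for its points.

The function $g_i$ is $1/(1+\theta_y)$-smooth. Its gradient is $\nabla f_i(\mathrm{prox}_{\theta_yf_i}(w+\theta_y\alpha_i))$, which takes one oracle call.

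### 4.1. The compensation parameters

A large $\theta_y$ makes class $y$ easy for the current coordinator, but slows its dual variables. The game ensures that $\mathbb E\theta_y\le1$ for every class, and this suffices.

**Proposition 4.1.** The output of Algorithm 1 is $\varepsilon$-accurate with probability at least $0.9$.

*Proof.* Write $\delta=P^\star-D(\alpha)$ and $\delta_P=\mathrm{gap}_P(0)$. The dual of $P_c$ is

$$D_c(\alpha')=D(\alpha')-\frac1{2m}\sum_i\theta_{y(i)}\|\alpha_i'-\alpha_i\|^2 .$$

Evaluate it at $(\alpha+\alpha^\star)/2$. Concavity, $\mathbb E\theta_y\le1$ and (2) give

$$\mathbb E_c\min P_c\ge D(\alpha)+\delta/2-\delta/4 .$$

Since $g_i\le f_i$ and $\min P_c\ge D(\alpha)$, we have $\mathrm{gap}_{P_c}(0)\le\delta_P+\delta$. For the updated vector $\alpha^+$, Fenchel's equality and the 2-smoothness of $P_c$ give

$$D(\alpha^+)\ge D_c(\alpha^+)=P_c(w)-\tfrac\kappa2\|\nabla P_c(w)\|^2\ge\min P_c-2\kappa\eta(\delta_P+\delta).$$

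Hence $\mathbb E\delta^+\le\frac45\delta+2\kappa\eta\delta_P$. The same Fenchel identity shows that initially $\delta\le2\kappa\delta_P$. After $S$ steps, $\mathbb E\delta\le12\kappa\eta\delta_P$. By smoothness and (2), $\mathrm{gap}_P(w(\alpha))\le2\kappa\delta$. Markov's inequality completes the proof. ∎

### 4.2. Nested inner iterations

We now implement Step 3. Let $\nu$ choose each point $i$ with probability $1/(m(1+\theta_{y(i)}))$, and set $h_i=(1+\theta_{y(i)})g_i$. Give the remaining probability to a dummy index with $h_i=0$. All $h_i$ are convex and 1-smooth. Writing $F_B=\mathbb E_{i\sim B}h_i$, we have $P_c=F_\nu+\frac\lambda2\|\cdot\|^2$.

For integers $J\ge1$ and $Q\ge2$, put

$$R=\kappa^{1/J},\qquad\mu_j=\lambda R^j,\qquad n_j=\lceil72/\mu_j\rceil,\qquad N=\lceil4\sqrt R\ln(1/\eta)\rceil .$$

The *sample tree* has root $\nu$ and depth $J$. Each node at depth $j<J$ has $Q$ independent children. Each child is the empirical distribution of $n_{j+1}$ independent draws from its parent.

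For a child $B'$ of $B$, a function $\Psi$ and a point $v$, define the surrogate

$$\Psi_{B',v}(w)=\Psi(w)+(F_{B'}-F_B)(w)-\langle\nabla(F_{B'}-F_B)(v),w\rangle .$$

**Proposition 4.2.** Let $\Psi$ equal $F_B+\frac\mu2\|\cdot\|^2$ plus an affine function. Let $B'$ consist of $n\ge72/\mu$ independent draws from $B$. For fixed $v$, the minimizer $\hat w$ of $\Psi_{B',v}$ satisfies $\mathbb E\,\mathrm{gap}_\Psi(\hat w)\le\frac18\mathrm{gap}_\Psi(v)$.

*Proof.* Translate so that $\Psi$ is minimized at $0$. Let $\phi_i\ge0$ be $h_i$ minus its tangent at $0$, and let $\phi=\mathbb E_{i\sim B}\phi_i$. Then $\mathrm{gap}_\Psi=\phi+\frac\mu2\|\cdot\|^2$. Set

$$r_i(w)=\phi_i(w)+\langle\nabla\phi(v)-\nabla\phi_i(v),w\rangle .$$

We have $\mathbb E_ir_i=\phi$. Since $\|\nabla\phi_i\|^2\le2\phi_i$, also $\mathbb E_i\|\nabla r_i(w)\|^2\le4\phi(w)+4\phi(v)$. The point $\hat w$ minimizes $\bar r+\frac\mu2\|\cdot\|^2$, where $\bar r$ is the sample mean of the $r_i$. The minimum is at most $0$.

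Replace the first draw $i$ by an independent copy $i'$, and let $\hat w'$ be the new minimizer. Put

$$Y=r_i(\hat w')-r_i(\hat w)+r_{i'}(\hat w)-r_{i'}(\hat w'),\qquad a=\|\nabla r_i(\hat w')\|+\|\nabla r_{i'}(\hat w)\|.$$

Strong convexity and convexity give $n\mu\|\hat w-\hat w'\|^2\le Y\le a\|\hat w-\hat w'\|$, so $Y\le a^2/(n\mu)$. As $i$ is independent of $\hat w'$, and $i'$ of $\hat w$,

$$2\,\mathbb E\,\mathrm{gap}_\Psi(\hat w)\le2\,\mathbb E[\phi(\hat w)-\bar r(\hat w)]=\mathbb EY\le\tfrac{16}{72}\big(\mathbb E\,\mathrm{gap}_\Psi(\hat w)+\mathrm{gap}_\Psi(v)\big).$$

Rearranging proves the claim. ∎

**Procedure Solve$(B,\Phi,x)$.** Here $B$ has depth $j$, and $\Phi$ equals $F_B+\frac{\mu_j}2\|\cdot\|^2$ plus an affine function. If $\nabla\Phi(x)=0$, return $x$. If $j=J$, return the result of $N$ gradient steps of size $1/2$ from $x$. Otherwise set $x_0=\bar x_0=x$ and $\zeta=\eta^3\|\nabla\Phi(x)\|/\sqrt d$. For $k=1,\dots,N$, do the following, and then return $x_N$.

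- (a) Set $\Psi=\Phi+\frac{\mu_{j+1}-\mu_j}2\|\cdot-\bar x_{k-1}\|^2$ and $v=x$.
- (b) For each child $B'$ of $B$ in turn, set $v\leftarrow$ Solve$(B',\Psi_{B',v},v)$.
- (c) Obtain $x_k$ by rounding $v$ down, coordinatewise, to a grid of spacing $\zeta$ with a fresh uniform shift.
- (d) Set $\bar x_k=x_k+\frac{\sqrt R-1}{\sqrt R+1}(x_k-x_{k-1})$.

The *ideal output* is obtained with the same shifts when (b) is replaced by exact minimization of $\Psi$. It does not depend on the descendants of $B$, which is why they can be reused.

We use the following case of [15, Theorem 3.1]. If each $x_k$ satisfies $\mathrm{gap}_\Psi(x_k)\le\frac29(1-\frac1{2\sqrt R})^k\,\mathrm{gap}_\Phi(x)$, then iteration (a), (d) gives

$$\mathrm{gap}_\Phi(x_k)\le32R\Big(1-\frac1{2\sqrt R}\Big)^{k+1}\mathrm{gap}_\Phi(x).\tag{5}$$

**Proposition 4.3.** Fix $B$, $\Phi$ and $x$. The ideal output has gap at most $\eta\,\mathrm{gap}_\Phi(x)$. Over the descendants of $B$ and the shifts, the actual output differs from it with probability at most $(NQ)^{J-j}d\eta^{-5}2^{-Q/2}$.

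*Proof.* All objectives are 2-smooth and $\lambda$-strongly convex. At depth $J$ we have $\mu_J=1$, so each gradient step halves the gap. Now let $j<J$ and $\delta=\mathrm{gap}_\Phi(x)$.

In the ideal run, $\mathrm{gap}_\Psi(x_k)\le d\zeta^2\le\eta^5\delta$. This meets the tolerance for (5), because $(1-\frac1{2\sqrt R})^N\ge\eta^4/e$. Hence $\mathrm{gap}_\Phi(x_N)\le32R\eta^2\delta\le\eta\delta$. Also by (5), all $x_k$ lie within $8\kappa\sqrt\delta$ of the minimizer of $\Phi$. Thus $\|x-\bar x_k\|\le32\kappa\sqrt\delta$, and every ideal $\Psi$ satisfies $\mathrm{gap}_\Psi(x)\le513\kappa^2\delta\le\eta^{-2}\delta$.

Fix $k$ and run (b) on the ideal $\Psi$, which is independent of the descendants of $B$. Each child and its subtree are independent of the point $v$ passed to it. So each recursive call misses its guarantee with probability at most $\epsilon_{j+1}$, the worst-case failure probability at depth $j+1$.

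Suppose a call meets its guarantee and returns $v^+$. Since $\nabla\Psi_{B',v}(v)=\nabla\Psi(v)$, strong convexity gives $\|v^+-\hat w\|^2\le4\eta\kappa^2\mathrm{gap}_\Psi(v)$. Smoothness gives

$$\mathrm{gap}_\Psi(v^+)\le2\,\mathrm{gap}_\Psi(\hat w)+2\|v^+-\hat w\|^2 .$$

By Proposition 4.2, each call therefore halves the expected gap, restricted to the event that no call has failed so far. After $Q$ calls, the restricted expectation of $\|v-\arg\min\Psi\|$ is at most $2^{-Q/2}\eta^{-2}\|\nabla\Phi(x)\|$.

A randomly shifted grid separates $v$ from $v'$ with probability at most $\sqrt d\|v-v'\|/\zeta$. The actual and ideal runs have the same inputs until they first differ. A union bound over $k$ thus yields

$$\epsilon_j\le N\big(Q\epsilon_{j+1}+d\eta^{-5}2^{-Q/2}\big),\qquad\epsilon_J=0,$$

which implies the claim. ∎

### 4.3. Communication time

**Theorem 4.4.** Let $\Lambda=\ln(d/\eta)$. For every network and every table, Algorithm 1 can be implemented so that, with probability at least $0.8$, it returns an $\varepsilon$-accurate point within time

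$$\big(\Delta+\sqrt{\chi\kappa V}\big)\,\Xi,\qquad\Xi=\Lambda^{O(1)}\exp\big(O(\sqrt{\ln\kappa\,\ln\Lambda})\big).$$

Each message is one vector in $\mathbb R^d$, and at most $m\sqrt\kappa\,\Xi$ oracle calls are made.

*Proof.* Take $J=\lceil\sqrt{\ln\kappa/\ln\Lambda}\rceil$ and $Q=\lceil C\Lambda\rceil$. Since $J\ln\Lambda=O(\Lambda)$, a large constant $C$ makes the failure probability in Proposition 4.3 at most $1/(20S)$. Step 3 is Solve$(\nu,P_c,0)$.

*Locating the samples.* Draw the sample tree on formal labels, with $m_y$ labels for class $y$. Within each class, order the labels by decreasing largest depth of occurrence. Match them to the stored points in order of increasing distance from $c$. By Assumption 2.1, the resulting map from labels to losses is uniform within each class and independent of the formal tree. Hence the sampled losses have exactly the law required in Section 4.2. A related use of the random partition appears in [11].

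*Accuracy.* With ideal outputs in Step 3, the iterates of Algorithm 1 depend only on the losses, the coordinators and the top-level shifts. They are independent of the placement and of the formal trees. Proposition 4.3 therefore applies at each ideal iterate, and the actual and ideal executions agree with probability at least $0.95$. Proposition 4.1 applies to the ideal execution.

*Distance to the samples.* A draw from $\nu$ has class $y$ with probability $u_y=p_y/(1+\theta_y)$. The draws at depth $j\ge1$ are copies of at most $Q^jn_j$ depth-one draws, whose positions are chosen independently of their values. So the number $s_{jy}$ of distinct class-$y$ labels at depth $j$ is dominated by a binomial variable with mean $\bar s=Q^jn_ju_y$.

Put $\Gamma=20eJS\chi$. The bound $\Pr(s_{jy}\ge s)\le(e\bar s/s)^s$ gives

$$\Pr\big(s_{jy}>\max\{m_{cy},\Gamma\bar s\}\big)\le(e/\Gamma)^{1+m_{cy}}\le\frac{\chi^{-(1+m_{cy})}}{20JS}.$$

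By (4), with probability at least $0.95$ this happens for no class, depth or outer step. If $s_{jy}\le m_{cy}$, these points are all stored at $c$. Otherwise (3) gives

$$\rho_y(c,s_{jy})^2\le s_{jy}\theta_yV/p_y\le\Gamma Q^jn_jV\le73\,\Gamma Q^jR^{-j}\kappa V.\tag{6}$$

*Counting.* There are at most $(NQ)^j$ calls at depth $j$ in each outer step. Each needs at most $NQ+1$ weighted sums of gradients over the support of its node. Such a sum takes one broadcast from $c$ and one aggregation, reaching only the workers involved.

Depth $j$ therefore uses $R^{(j+1)/2}\Lambda^{O(j+1)}$ round trips. Their radius is at most $\Delta$ for $j=0$, and is bounded by (6) for $j\ge1$. Summing over depths and outer steps gives time $\sqrt R\,\Lambda^{O(J)}(\Delta+\sqrt{\chi\kappa V})$, as claimed. Each round trip uses at most $m$ oracle calls. ∎

## 5. A Matching Lower Bound

**Theorem 5.1.** Fix a network, a table, $\kappa\ge2$ and $\varepsilon\le1/(8\kappa m^2)$. Let $\Lambda_0=\ln(m\kappa\Delta)$. For every $Q_0$ there is $d_0=Q_0^{O(1)}\exp(O(\Lambda_0^2))$ such that the following holds in dimension $d\ge d_0$. Suppose a randomized algorithm makes at most $Q_0$ oracle calls and is $\varepsilon$-accurate at time $T$ with probability at least $1/2$ for every choice of losses. Then, even if messages are unlimited,

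$$T=\Omega\big(\Delta+\sqrt{\kappa V}/\Lambda_0^{5}\big).$$

For $\varepsilon=1/(8\kappa m^2)$, Theorems 4.4 and 5.1 apply together in a dimension with $\ln d=O(\Lambda_0^2)$. They then match up to $\sqrt\chi$ and a subpolynomial factor. Since $V\le\Delta^2$, we may assume $T\le\Delta\sqrt\kappa$ in the proof.

### 5.1. Stages and routes

An *event* $(k,t)$ consists of the calls made by worker $k$ at integer time $t$. Write $(k',t')\preceq(k,t)$ if $t'+\mathrm{dist}(k',k)\le t$. An action at an event $\omega$ depends only on the coins and on earlier answers at events $\omega'\preceq\omega$.

A *stage* is a list of shares $j=1,\dots,g$. Share $j$ has a weight $\beta_j\ge0$ and is held by a set of $h$ data points. The number $h$ is common to the stage, and $\|\beta\|\ge1$. The *length* of the stage is

$$\sigma=\|\beta\|\sqrt{m/h}\ge1 .$$

A set of workers is *qualified* if the shares held by none of their points satisfy $\sum\beta_j^2<1$. The empty set is not qualified.

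A *route* is a sequence of stages $1,\dots,M$. Stage 1 is *open* at every event. Stage $\tau+1$ is open at $\omega$ if the workers of the events $\omega'\preceq\omega$ at which $\tau$ is open are qualified for stage $\tau$. An open stage stays open along $\preceq$, and all earlier stages are open with it. The route is *finished* at $\omega$ if the fictitious stage $M+1$ is open there. Put $b=\lceil2\log_2(80m\kappa)\rceil$.

**Proposition 5.2.** Fix at most $m^2$ routes, each of total length at most $\sqrt\kappa/(40(b+1))$, with $m^{O(1)}$ shares per stage. In dimension $d\ge d_0$ there are random losses, independent of the placement, with the following property. For any placement under which some route is unfinished at the output event, the output is $\varepsilon$-accurate with probability at most $0.1$.

*Proof.* We construct 400-smooth losses with $\lambda=400/\kappa$. Dividing the objective by 400 gives an instance of (1).

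**Step 1: sharing a direction.** For a stage, let

$$o=\beta/\|\beta\|,\qquad A=I-(1-1/\|\beta\|)\,oo^T,$$

and let $a_j\in\mathbb R^g$ be the $j$-th column of $A$. Then $\sum_ja_ja_j^T=A^2\preceq I$ and $Ao=o/\|\beta\|$.

Let $E$ be the span of the $a_j$ held by an unqualified set. Let $\beta'$ be $\beta$ restricted to the missing shares, so $\|\beta'\|\ge1$. The vector $A^{-1}\beta'$ is orthogonal to $E$. Its component along $o$ is $\|\beta'\|^2$, and the rest has norm at most $\|\beta'\|$. Hence

$$\|\Pi_Eo\|^2\le1/2.\tag{7}$$

We amplify (7) by tensor powers. On $W=\bigoplus_{t=0}^b(\mathbb R^g)^{\otimes t}$, define symmetric matrices $C_j$ by

$$x^TC_jx=\sum_{t=1}^b\big\|(I\otimes a_j^T)(x_t-x_{t-1}\otimes o)\big\|^2 .$$

Then $\sum_jC_j\preceq4I$. If $v$ is the vector inside the $t$-th norm, that term contributes $v\otimes a_j$ to level $t$ of $C_jx$, and $-(a_j^To)v$ to level $t-1$. So if $a_j\in E$, the matrix $C_j$ preserves $W_E=\bigoplus_tE^{\otimes t}$. By (7),

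$$|\langle x_b,o^{\otimes b}\rangle|\le2^{-b/2}\|x\|\qquad(x\in W_E).\tag{8}$$

**Step 2: the losses.** Give each stage $\tau$ of each route its own block $w_\tau$ of coordinates. An independent, uniformly random linear isometry $U_\tau$ turns this block into a matrix $X_\tau=U_\tau w_\tau$ with $n$ columns in $W$. With $x$ denoting the first column, define

$$\mathrm{in}_\tau(w)=x_0/\sqrt{\sigma_\tau},\qquad\mathrm{out}_\tau(w)=\langle x_b,o^{\otimes b}\rangle/\sqrt{\sigma_\tau}.$$

For $\tau<M$, *gate* $\tau$ is the function

$$\tfrac12\big(|\mathrm{out}_\tau(w)-\mathrm{in}_{\tau+1}(w)|-\tfrac1{4\kappa}\big)_+^2 .$$

Let $f_i^0$ be the sum of all gates and of $\frac12\mathrm{tr}(X_\tau^TC_jX_\tau)$ over all shares held by point $i$. It is convex and 6-smooth, with $0\le f_i^0(w)\le3\|w\|^2$.

To neutralize distant queries, let $\psi(0)=0$, and let $\psi'(s)$ be $s/(9m^2)$ clipped to $[0,1]$. Define

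$$f_i(w)=f_i^0(w)+\psi\big(4\|w\|^2-9m^2-f_i^0(w)\big)-\lambda\sum_{\text{routes}}\mathrm{in}_1(w).$$

The map $(s,s')\mapsto s+\psi(s'-s)$ is convex and nondecreasing in both arguments, so $f_i$ is convex. The $\psi$ term vanishes for $\|w\|\le1.5m$. For $\|w\|^2\ge18m^2$, the loss does not depend on $f_i^0$. Its smoothness constant is at most $8+14^2\cdot18/9=400$.

**Step 3: the minimizer.** Omit $\psi$ for now, and consider one route. Averaged over the data, the shares of a stage contribute

$$\frac h{2m}\sum_t\|(I\otimes A)(x_t-x_{t-1}\otimes o)\|^2$$

for each column $x$. Since $o^{\otimes t}$ is an eigenvector of $I\otimes A$, the components of the first column along the vectors $o^{\otimes t}$ decouple from all other components. The latter vanish at the minimizer.

Write the former as $\sqrt{\sigma_\tau}$ times new variables, listed along the route as $u_0,\dots,u_{\rm end}$. The objective becomes

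$$\frac\lambda2\sum_lc_lu_l^2-\lambda u_0+\sum_{l\ge1}\varphi_l(u_{l-1}-u_l).$$

In stage $\tau$ we have $c_l=\sigma_\tau$ and $\varphi_l(s)=s^2/(2\sigma_\tau)$. Between stages, $\varphi_l$ is a gate. Let $\Sigma=\sum_lc_l\le\sqrt\kappa/40$.

The minimizer is nonnegative, because taking positive parts cannot increase the objective. Summing the stationarity conditions gives

$$\sum_lc_lu_l=1,\qquad\varphi_l'(u_{l-1}-u_l)=\lambda\sum_{l'\ge l}c_{l'}u_{l'}\in[0,\lambda].$$

Thus $\max_lu_l\ge1/\Sigma$, while the total variation of $u$ is at most $\lambda\Sigma+\Sigma/(4\kappa)\le1/(2\Sigma)$. Also $\sum_lc_lu_l^2\le1$ and $u_0\le1$. Over all routes we obtain

$$\mathrm{out}_M(w^\star)\ge1/\sqrt\kappa,\qquad\|w^\star\|\le m,\qquad\mathrm{gap}_P(0)\le\lambda m^2 .$$

Restoring $\psi\ge0$ does not change the minimizer. By strong convexity, an $\varepsilon$-accurate $w$ is within $1/(2\sqrt\kappa)$ of $w^\star$. Hence, on every route,

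$$\mathrm{out}_M(w)\ge1/(2\sqrt\kappa)\quad\text{and}\quad\|w\|\le2m.\tag{9}$$

**Step 4: censoring the gates.** A *probe* is a point $u$ returned by the oracle, or the output. In the *censored run*, a call at event $\omega$ is answered after deleting from $f_i^0$ every gate $\tau$ for which stage $\tau+1$ is not open at $\omega$. Let $\xi=1/(40m\kappa)$. We claim that with probability at least $0.9$, every probe $w$ at every event $\omega$ of this run satisfies, for all $\tau$,

$$\begin{aligned}|\mathrm{in}_\tau(w)|&\le\xi\|w\|&&\text{if $\tau$ is not open at }\omega,\\ |\mathrm{out}_\tau(w)|&\le\xi\|w\|&&\text{if $\tau+1$ is not open at }\omega.\end{aligned}\tag{10}$$

Suppose (10) holds. At a probe of norm at most $5m$, every deleted gate has zero value and gradient. At larger probes, $f_i$ does not depend on the gates. A proximal point is characterized by $u+\theta\nabla f_i(u)=v$, so all censored answers are true answers, and the two runs coincide. On an unfinished route, (10) is incompatible with (9). It remains to prove the claim.

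**Step 5: proof of (10).** Fix $\omega$, a stage $\tau$ such that $\tau+1$ is not open at $\omega$, and the index of a probe $w$ at $\omega$. Condition on the coins and on all isometries except $U=U_\tau$. Let $X=Uw_\tau$, whose first column is $Xe_1$.

Call an event $\omega'\preceq\omega$ *early* if $\tau$ is not open there, and *late* otherwise. No late event precedes an early one, so we may simulate the early events first.

At early events, both gates adjacent to stage $\tau$ are deleted. The losses are therefore invariant under $X_\tau\mapsto X_\tau O$ for every orthogonal $n\times n$ matrix $O$. During the simulation, let $Z\subseteq\mathbb R^n$ be spanned by the rows of the stage-$\tau$ matrices of all inputs so far, including the output if it is early. Then $\dim Z\le n_0:=(Q_0+1)\dim W$.

With each input, reveal its image under $U$. Then reveal the restriction of $U^{-1}$ to the space $\mathcal Z$ of matrices with rows in $Z$. By invariance under reflection in $Z$, the stage-$\tau$ matrices of the returned point and gradient lie in $\mathcal Z$. The answer is thus determined by what has been revealed.

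We have only evaluated $U$ and $U^{-1}$ at finitely many adaptively chosen vectors. So, after the early events, $U$ is uniform among the isometries with the revealed values. Moreover, following $U$ by right multiplication with a fixed $O$ rotates $Z$ without changing any early answer. The law of $Z$ is therefore rotation invariant, and

$$\mathbb E\|\Pi_Ze_1\|^2\le n_0/n.\tag{11}$$

If $\omega$ is early, then $X\in\mathcal Z$. Both forms in (10) are then at most $\|Xe_1\|\le\|w\|\,\|\Pi_Ze_1\|$.

Suppose $\omega$ is late. The workers of the late events are unqualified. Let $E$ be the span of their vectors $a_j$, and let $\Pi=\Pi_{W_E}$. For an orthogonal $O$ that fixes $Z$ pointwise, consider the isometry

$$\mathcal T_O:\ Y\mapsto\Pi Y+(I-\Pi)YO .$$

It fixes $\mathcal Z$ pointwise, so $\mathcal T_OU$ has the same conditional law as $U$. It preserves $\mathrm{in}_\tau$, since level $0$ lies in $W_E$. It preserves every share function held by a late worker, since those $C_j$ commute with $\Pi$. Gate $\tau$ is deleted at all these events. Hence replacing $U$ by $\mathcal T_OU$ changes no answer and leaves $w$ unchanged.

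Choose $O$ uniformly. Then $Oe_1$ equals $\Pi_Ze_1$ plus a uniformly oriented vector in $Z^\perp$ of norm at most 1. Reading $0/0$ as $0$, we get

$$\mathbb E\,\frac{\|(I-\Pi)Xe_1\|^2}{\|w\|^2}\le\frac{n_0}n+\frac1{n-n_0}.\tag{12}$$

By (8), the remaining part $\Pi Xe_1$ contributes at most $\xi\|w\|/2$ to $|\mathrm{out}_\tau(w)|$.

Apply Markov's inequality to (11) and (12), and take a union bound over events, probe indices and stages. Since $\dim W=\exp(O(\Lambda_0^2))$, a choice $n=Q_0^{O(1)}\exp(O(\Lambda_0^2))$ proves (10). ∎

### 5.2. Proof of Theorem 5.1

First, $T\ge\Delta/2$. Take $f_i(w)=a_iw_i$ with independent scalars $a_i$ uniform on $[-1,1]$. An $\varepsilon$-accurate output determines every $a_i$ to within $\sqrt{\varepsilon m}<1/2$. Some worker is at distance at least $\Delta/2$ from the output worker. If $T<\Delta/2$, the output is independent of that worker's coefficients, and it succeeds with probability below $1/2$.

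**Case 1: $V\le4\Delta^2/m$.** For each pair of data points, form a route with $M=\lfloor\sqrt{\kappa/m}/(40(b+1))\rfloor$ stages. Each stage has one share of weight 1, and the two points hold these shares alternately. Under any placement, some pair is at distance $\Delta$. Its route cannot finish before time $(M-1)\Delta$, so $T\ge(M-1)\Delta$ by Proposition 5.2. Therefore

$$5T\ge(M+1)\Delta=\Omega(\sqrt{\kappa V}/\Lambda_0).$$

**Case 2: $V>4\Delta^2/m$.** Fix a worker $c$, and let $s_y$ attain the maximum defining $G_{cy}$. If $s_y>m_y/2$, then $G_{cy}\le2\Delta^2/m<V/2$. So the classes with $s_y\le m_y/2$ and $G_{cy}>0$ contribute at least $V/2$ to $\sum_yz_yG_{cy}$. For each of them, choose powers of two $r,h\ge1$ with

$$r\le\rho_y(c,s_y)<2r,\qquad h\le m_y/(2s_y)<2h .$$

Then $G_{cy}\le16hr^2/m$. There are at most $L=(1+\log_2\Delta)(1+\log_2m)$ pairs $(r,h)$. Hence one pair, which we call the *type* of $c$, belongs to a set $Y_c$ of classes with

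$$\sum_{y\in Y_c}z_y\ge\gamma_{r,h}:=\frac{mV}{32Lhr^2}.\tag{13}$$

For each type that occurs, define a stage as follows. Every class with $m_y\ge2h$ receives $g_0=\lceil\log_2(10Kq)\rceil$ shares of squared weight $z_y/\gamma_{r,h}$. Each share is held by an independent uniform $h$-subset of the class. Then $1\le\|\beta\|^2\le g_0/\gamma_{r,h}$, so the stage has length at most $r\sqrt{32Lg_0/V}$.

Let $c$ have this type, and let $y\in Y_c$. The workers at distance less than $r$ from $c$ hold fewer than $s_y$ points of class $y$. They miss each of its shares independently, with probability at least $1-s_yh/m_y\ge1/2$. With probability at least $0.9$, they miss at least one such share, simultaneously for all $c$ and all $y\in Y_c$. By (13), this implies:

> (∗) For every worker $c$, of type $(r,h)$, the workers at distance less than $r$ from $c$ are unqualified for the stage of that type.

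Let

$$H=\Big\lfloor\frac{\sqrt{\kappa V}}{40(b+1)L\sqrt{32Lg_0}}\Big\rfloor .$$

For each type $(r,h)$, put a copy of its stage at every multiple of $r$ in $[1,H]$. Order the copies by position, breaking ties arbitrarily. The resulting route meets the length condition of Proposition 5.2. Give the fictitious last stage position $H+1$.

Assume (∗). We show by induction along the route that if a stage at position $x$ is open at $(c,t)$, then $t\ge x-\Delta$. Let $c$ have type $(r,h)$. If $x\le r$, the claim follows from $r\le\Delta$.

Otherwise there is a stage $\tau$ of this type at a position $x'\in[x-r,x)$, and stage $\tau+1$ is open at $(c,t)$. By (∗), stage $\tau$ is open at some $(c',t')\preceq(c,t)$ with $\mathrm{dist}(c,c')\ge r$. Hence

$$t\ge t'+r\ge x'-\Delta+r\ge x-\Delta .$$

If $T<H+1-\Delta$, the route is therefore unfinished whenever (∗) holds. By Proposition 5.2, the algorithm succeeds with probability at most $0.2$ on the random losses, and hence on some fixed losses. So $T\ge H+1-\Delta$, which gives

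$$3T\ge H+1=\Omega(\sqrt{\kappa V}/\Lambda_0^5).\qquad∎$$

## 6. Impact of Imbalanced Data on the Optimal Time

We close with examples in which the game can be solved by hand. Times are stated up to the subpolynomial factors above.

**Unequal sizes.** On a star with unit links, $G_{cy}=4p_y/(1+m_{cy})$ whenever $m_{cy}<m_y$. Suppose there are boundedly many classes and all workers have the same proportions. Then $V=\Theta(1/m_{\max})$, where $m_{\max}$ is the largest local size, and the optimal time is $1+\sqrt{\kappa/m_{\max}}$. The large worker, which is the computational bottleneck in [1], thus reduces communication. A class that is equally rare everywhere costs nothing extra.

**Skewed proportions.** Take $K=q$ workers on this star. Let their class counts be the cyclic shifts of $(n_1,\dots,n_q)$, with all $n_y\ge\log_2q$. Uniform strategies are optimal, and

$$V=\frac4{q^2}\sum_y\frac1{1+n_y}.$$

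The effective local sample size is $q$ times the harmonic mean of the counts. For $n_y=y\,n_1$ and local size $n=\sum_yn_y$, we get $V=\Theta((\log q)/n)$. The optimal time is then $1+\sqrt{\kappa/n}$, as for identically distributed data, although the counts within a worker differ by a factor $q$. Every fixed coordinator has $\max_yG_{cy}=\Theta(q/n)$, and the bounds for arbitrary data give only $\sqrt\kappa$.

**Regional skew.** Take a binary tree with $2^p$ workers, in which two workers whose lowest common ancestor has height $h$ are at distance $2^h$. Each worker has $n$ points of one of two classes and $n'$ of the other, where $1\le n'\le n$. The majority class is constant on each subtree of height $h_0<p$ and is opposite on sibling subtrees. Counting the points in each subtree gives

$$V=\Theta\big(2^{h_0}/n'+2^p/n\big).$$

The skew leaves the order of $V$ unchanged until the ratio $n/n'$ exceeds the number $2^{p-h_0}$ of regions.

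**Limits of the result.** When workers nearly lack polynomially many classes, our bounds can differ by the factor $\sqrt\chi$, and we do not determine the optimal time. This factor cannot simply be removed from Theorem 4.4. Two workers with $m/2$ singleton classes each have $V=\Delta^2/(2m)$ and $\chi=\Theta(m)$. Yet Proposition 5.2, with single shares held alternately by the two local datasets, gives $T=\Omega(\Delta\sqrt\kappa/\Lambda_0)$. Also, the hard losses are general smooth convex functions in high dimension. For scalar linear predictors the upper bound applies, but we do not claim that it is optimal.
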